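# Proximal Inference Learning Forgets Its Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference learning (IL) is a local alternative to backpropagation. Its proximal form, IL-prox, performs implicit stochastic gradient descent, and it is called unconditionally stable because no learning rate can make it increase the loss on the current example. We ask what this stability amounts to over a long stream of examples, and find that the algorithm gradually discards its learning rate. Our main result concerns networks of any depth whose last hidden layer is linear. Under a condition on the initial weights, the squared residuals left after the first $T$ updates sum to $O(\log T)$, for every learning rate and even for random labels. On noisy data, the weights therefore tend to infinity almost surely. We prove versions for rectifier layers, and show that one-hidden-layer ReLU classifiers with noisy labels diverge from every nonzero initialization, at every width and learning rate. For one linear hidden layer we find the exact limit. The predictor becomes the randomized Kaczmarz iterate, its mean squared error tends to twice the optimum $\sigma^2$, and the weight norm is asymptotic to $(4\sigma^2T)^{1/4}$, whatever the learning rate.

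## 1 Introduction

Inference learning (IL) trains predictive coding networks by first adjusting neuron activities and then making a local weight update [3, 4]. Alonso et al. [1] introduced a variant, IL-prox, whose update is a step of implicit stochastic gradient descent (implicit SGD). In IL-prox the learning rate $\alpha$ does not multiply the weight change. It sets how far the output activity is pulled toward the label. An update therefore never increases the loss on the example that caused it, a property called unconditional stability in [1, Appendix D.1].

This property concerns a single update. The biological motivation for IL, however, is a learner that receives noisy examples one at a time for its whole life. Two questions then arise. *Do the weights of IL-prox stay bounded? Does a small learning rate continue to protect the network from noise?* Without a hidden layer, the iterates have bounded second moments and the excess risk vanishes with $\alpha$. We show that one hidden layer can destroy both properties at every learning rate. The cause is the implicit step itself.

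More specifically, 1) we identify measures of imbalance between the last two weight matrices that IL-prox can only increase. 2) We derive our main result, a logarithmic bound on the total squared residual left after the updates, valid for arbitrary lower layers and arbitrary data sequences. 3) We deduce almost sure divergence on noisy data, and a lower bound on the excess risk that does not depend on $\alpha$. 4) We prove that one-hidden-layer ReLU classifiers diverge from every nonzero initialization. 5) For one linear hidden layer, we determine the limiting algorithm, its risk and the growth of the weights, with exact constants.

## 2 Related Works

The relation between IL and implicit SGD was developed in [1, 2], where it is analyzed one update at a time. Kinghorn et al. [5] observed growing and increasingly mismatched weights in simulations of standard predictive coding, whose update differs from that of IL-prox.

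The long-run theory of implicit SGD that we know of establishes stability. It covers convex losses [6, 7], including strongly convex losses with any constant learning rate [8]. Beyond convexity, Asi and Duchi [9] prove stability for coercive weakly convex objectives under a noise condition and square-summable learning rates. The objectives of linear and rectifier networks are not coercive, since adjacent layers can be rescaled against each other. We show that the stability conclusion fails for such networks when the learning rate is constant.

Gradient flow conserves layer imbalance [10, 11], and explicit gradient steps tend to reduce it [12, 13, 14]. Closest to our starting point is the identity used by Beneventano and Woodworth [14]: in a two-layer linear network with one input and one output, an explicit step multiplies each unit's imbalance by $1-\alpha^2r^2$, where $r$ is the residual. Our one-step identities are time-reversed, multivariate forms of it. Backward error analysis likewise shows that explicit and implicit steps have opposite leading-order biases [15, 16], over bounded time intervals and for small steps. Explicit SGD with label noise drifts toward flat minima [17]. We know of no earlier work that proves almost sure divergence of implicit SGD on these networks, or that its learning rate is asymptotically lost.

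## 3 Background and Notation

### 3.1 Notation

We separate the last two weight matrices from the rest of the network:
$$F(\theta,x)=Bf(Wh)+b,\qquad h=h_\phi(x),\qquad \theta=(\phi,W,B,b).$$
The activation $f(z)=\max(z,\kappa z)$ is linear for $\kappa=1$, a leaky ReLU for $0<\kappa<1$ and a ReLU for $\kappa=0$. The output bias $b$ is optional. The lower layers are arbitrary, provided that $h_\phi(x)$ is continuous in $\phi$ and $\|h\|\ge1$. The second condition holds whenever $h$ includes a constant coordinate for the bias, as in [1]. Matrix norms are Frobenius norms.

| Term | Description |
|---|---|
| $W\in\mathbb R^{m\times n}$ | Weights into the last hidden layer, with rows $w_j^T$ |
| $B\in\mathbb R^{k\times m}$ | Output weights, written $a^T$ when $k=1$ |
| $Z=[W,B^T]$ | All weights attached to the last hidden layer |
| $\hat h_t,\ \hat y_t$ | Values of $h$ and $F$ on $x_t$ after update $t$ |
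| $g_t=\nabla L(\hat y_t,y_t)$ | Residual left after update $t$ |
| $D_j=a_j^2-\lVert w_j\rVert^2$ | Imbalance of unit $j$, when $k=1$ |

*Table 1: Notation.*

The loss $L(\cdot,y)$ is nonnegative and convex, with a 1-Lipschitz gradient. This includes the logistic loss, softmax cross-entropy and the squared loss $\frac12\|\hat y-y\|^2$, for which $g_t=\hat y_t-y_t$.

### 3.2 Proximal Inference Learning

Given target activities, the normalized least mean squares (NLMS) rule makes the smallest weight change that turns them into the feedforward activities. IL-prox chooses the targets to minimize the loss plus $1/(2\alpha)$ times the squared size of this change. Every weight vector produces some activities, so this amounts to minimizing over all weights [1, Definition 4.1 and Theorem 4.2]:
$$\theta_{t+1}\in\operatorname*{argmin}_\theta\ L(F(\theta,x_t),y_t)+\frac1{2\alpha_t}\|\theta-\theta_t\|^2. \tag{1}$$
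We take (1) as the definition of IL-prox. Ties may be broken by any measurable rule. The optimized output activity of [1] is our $\hat y_t$.

The case without a hidden layer is a useful baseline. For linear regression with unit inputs, an update leaves the fraction $1/(1+\alpha)$ of the residual. On noisy data, $\sum_{t<T}g_t^2$ therefore grows linearly in $T$. The classical NLMS energy calculation [18] gives the limiting mean squared error $(1+\frac{\alpha}{2+\alpha})\sigma^2$, where $\sigma^2$ is the optimum.

## 4 Theoretical Results

### 4.1 Monotone Measures of Imbalance

**Definition 4.1** (Ratchet). We define a quantity $R$, called the *ratchet*, and a constant $\gamma$ in three settings.

- **(I)** The last hidden layer is linear and $k=1$. Then $R=\lambda_{\max}(aa^T-WW^T)$ and $\gamma=1$.
- **(II)** The last hidden layer is linear and $k$ is arbitrary. Then $R=\det(Z^TZ)^{1/(n+k)}$ and $\gamma=2/(n+k)$.
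- **(III)** The last hidden layer is a leaky ReLU, $k=1$, and $\alpha_t\|\hat h_t\||g_t|<1$ at every step. Then $R=\max_jD_j$ and $\gamma=\kappa^2$.

Settings (I) and (II) allow every learning rate. The condition in (III) holds, for example, for the logistic loss with $\alpha_t\|h\|\le1$. We will need the initial value $R_0$ to be positive.

**Proposition 4.1.** *If $Z_0$ has a density, then $R_0>0$ almost surely in setting (I) when $m>n$, and in setting (II) when $m\ge n+k$. In setting (I), suppose instead that $W_0$ is square, apart from any zero bias column, and that $W_0$ and $a_0$ have i.i.d. centered Gaussian entries. Then $R_0>0$ with probability at least $1-2^{-m/2}$.*

In particular, scalar-output deep linear networks of constant width are covered at the usual Gaussian initialization. In (I) and (III), any network with $a\ne0$ also has $R_0>0$ after the rescaling $(W,a)\mapsto(W/\tau,\tau a)$ with $\tau$ large, which does not change its function.

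### 4.2 Main Results

Let $N_T=2\|\theta_0\|^2+4\sum_{t<T}\alpha_tL(0,y_t)$.

**Theorem 4.1.** *Assume one of the settings (I)–(III), with $R_0>0$. For every sequence of examples, $R_{t+1}\ge R_t\exp(\gamma\alpha_t^2\|\hat h_t\|^2\|g_t\|^2)$, and*
$$\sum_{t<T}\alpha_t^2\|\hat h_t\|^2\|g_t\|^2\ \le\ \frac1\gamma\log\frac{N_T}{R_0}. \tag{2}$$

The proof is in Appendix B. For the squared loss, bounded labels and constant $\alpha$, the theorem gives
$$\sum_{t<T}\|\hat y_t-y_t\|^2=O(\log T).$$
However small $\alpha$ is, the network eventually reproduces almost every label, to any fixed accuracy, after one presentation. The intuition is that each residual left behind multiplies the imbalance, whereas the squared weight norm grows at most linearly. Only a logarithmic total of squared residuals is compatible with both facts.

**Theorem 4.2.** *Assume the hypotheses of Theorem 4.1. Let the examples be i.i.d., and let $L(0,y)$ and the deterministic rates $\alpha_t$ be bounded.*

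*(a) Suppose $F(\cdot,x)$ is bounded and Lipschitz on bounded sets, uniformly over the inputs. Suppose also that no weights fit the data exactly, meaning that $\mathbb E\|\nabla L(F(\theta,x),y)\|^2>0$ for all $\theta$. Then, for every $K$,*
$$\mathbb E\sum_t\alpha_t^2\,\mathbf 1\{\|\theta_t\|\le K\}<\infty.$$
*Thus $\|\theta_t\|\to\infty$ almost surely for constant $\alpha$, and the weights are almost surely unbounded whenever $\sum_t\alpha_t^2=\infty$.*

*(b) Use the squared loss and finitely many inputs, with probabilities $\pi(x)$. Let $\mathcal E(\theta)=\mathbb E\|F(\theta,x)-\mathbb E[y|x]\|^2$. If $\alpha_t$ is nonincreasing and $t\alpha_t^2/\log t\to\infty$, then almost surely*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathcal E(\theta_t)\ \ge\ \mathbb E\big[\pi(x)\|y-\mathbb E[y|x]\|^2\big].$$

The proof is in Appendix C. The lower bound in (b) does not involve the learning rate. It also applies to decaying rates $\alpha_t\propto t^{-q}$ with $q<1/2$.

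ReLU layers are harder, because a unit can fall silent and a large proximal step can reverse the sign of its imbalance. At any depth, a sufficiently imbalanced unit still enforces the bound whenever it fires.

**Theorem 4.3.** *Let the last hidden layer be a ReLU layer, with $k=1$ and no output bias. Let $\alpha>0$ be constant and $L(0,y_t)\le L_0$. If unit $j$ starts with imbalance $D_{j,0}>2\alpha L_0$, then its imbalance never decreases, and*
$$\sum_{t<T:\ w_{j,t+1}^T\hat h_t>0}\alpha^2\|\hat h_t\|^2g_t^2\ \le\ \log\frac{N_T}{D_{j,0}}.$$

With one hidden layer, divergence needs no initial imbalance.

**Theorem 4.4.** *Let $F(\theta,x)=a^T\max(Wx,0)$ and $L(\hat y,y)=\log(1+e^{-y\hat y})$. Let $\mathcal X$ be a finite set of unit vectors such that*

1. *every $w\ne0$ has $w^Tx>0$ for some $x\in\mathcal X$;*
2. *every $x\in\mathcal X$ has $0<x^Tx'<1$ for some $x'\in\mathcal X$.*

*Draw examples i.i.d. from a distribution with full support on $\mathcal X\times\{\pm1\}$. Then, for every width, every constant $\alpha>0$ and every $\theta_0\ne0$, we have $\|\theta_t\|\to\infty$ almost surely.*

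Both theorems are proved in Appendix D. The vertices of a regular pentagon satisfy the two conditions, as does any sufficiently fine net of a sphere. Every input receives both labels, so large outputs incur large risk. This divergence is therefore different from the familiar growth of margins on separable data.

Our last result identifies what IL-prox turns into.

**Theorem 4.5.** *Let $F(\theta,x)=a^TWx$, with the squared loss, constant $\alpha>0$, and $R_0>0$ in setting (I). Let the examples be i.i.d., with $n\ge2$, $\|x\|=1$, $\mathbb E[xx^T]\succ0$, bounded $y$, and $\operatorname{Var}(y|x)\ge\sigma_0^2>0$. Put $p_t=W_t^Ta_t$ and $\sigma^2=\min_p\mathbb E(y-p^Tx)^2$. Let*
$$\bar p_{t+1}=\bar p_t+(y_t-\bar p_t^Tx_t)x_t,\qquad \bar p_0=p_0,$$
*be the randomized Kaczmarz iteration [19] on the same examples. Then, in probability, $p_T-\bar p_T\to0$ and*
$$\frac1T\sum_{t<T}(y_t-p_t^Tx_t)^2\to2\sigma^2,\qquad \frac{\|\theta_T\|^4}{T}\to4\sigma^2,\qquad \frac{\alpha^2}{\log T}\sum_{t<T}g_t^2\to\frac12.$$

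The proof is in Appendix E. The Kaczmarz iteration is implicit SGD for linear regression with $\alpha=\infty$. Adding a hidden layer thus leaves the model class unchanged but raises the excess error from $\frac{\alpha}{2+\alpha}\sigma^2$ to $\sigma^2$. The last limit shows that (2) is asymptotically sharp up to a factor of two in setting (I).

## 5 Limitations

We analyze the exact update (1) with mini-batch size one, and report no simulations. Theorems 4.1 and 4.3 need exact minimization only over the last two layers, but they do not cover truncated inference in those layers. For deep ReLU networks at standard initialization, and for rectifier layers with several outputs, we have not proved divergence. The proof of Theorem 4.4 uses rare runs of examples and gives no useful rate. Where we do have a rate, the growth is slow and need not cause numerical failure.

## 6 Discussion

The one-step stability of IL-prox is compatible with all of these results. As the weights grow, a small weight change moves the output further, so the proximal penalty restrains the output less. A softly clamped output layer eventually behaves like a fully clamped one. This is consistent with the nearly identical accuracies reported for $1\le\alpha\le100$ in [1, Table 4], although those experiments lie outside our hypotheses.

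The argument also limits what weak regularization can achieve. Adding $\frac\lambda2\|\theta\|^2$ to (1) gives a step of rate $\alpha/(1+\alpha\lambda)$ from $\theta_t/(1+\alpha\lambda)$. Since $R$ is homogeneous of degree two, the proof of Theorem 4.1 then bounds the long-run average of $\|g_t\|^2$ by $2\lambda(1+\alpha\lambda)^2/(\gamma\alpha)$ for bounded labels. Weight decay much smaller than $\gamma\alpha$ therefore still leaves the network fitting each label closely. If biological circuits perform implicit SGD over long periods, our results suggest that they also need a homeostatic mechanism matched to their learning rate.

## 7 Broader Impacts

These are mathematical results about a learning rule, and we foresee no direct societal consequences.

## References

[1] N. Alonso, B. Millidge, J. Krichmar, E. Neftci. A theoretical framework for inference learning. arXiv:2206.00164, 2022.

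[2] N. Alonso, J. Krichmar, E. Neftci. Understanding and improving optimization in predictive coding networks. arXiv:2305.13562, 2023.

[3] R. Rao, D. Ballard. Predictive coding in the visual cortex. *Nature Neuroscience*, 1999.

[4] J. Whittington, R. Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Computation*, 2017.

[5] P. Kinghorn, B. Millidge, C. Buckley. Preventing deterioration of classification accuracy in predictive coding networks. arXiv:2208.07114, 2022.

[6] P. Toulis, E. Airoldi. Asymptotic and finite-sample properties of estimators based on stochastic gradients. *Annals of Statistics*, 2017.

[7] H. Asi, J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. arXiv:1810.05633, 2018.

[8] P. Richtárik, A. Sadiev, Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. Preprint, 2024.

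[9] H. Asi, J. Duchi. The importance of better models in stochastic optimization. arXiv:1903.08619, 2019.

[10] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

[11] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.

[12] B. Ginsburg. On regularization of gradient descent, layer imbalance and flat minima. arXiv:2007.09286, 2020.

[13] Y. Wang, M. Chen, T. Zhao, M. Tao. Large learning rate tames homogeneity: convergence and balancing effect. *ICLR*, 2022.

[14] P. Beneventano, B. Woodworth. Gradient descent converges linearly to flatter minima than gradient flow in shallow linear networks. arXiv:2501.09137, 2025.

[15] D. Barrett, B. Dherin. Implicit gradient regularization. arXiv:2009.11162, 2020.

[16] P. Halmos, B. Hanin. Implicit bias of the JKO scheme. arXiv:2511.14827, 2025.

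[17] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. arXiv:1904.09080, 2019.

[18] A. Sayed. *Fundamentals of Adaptive Filtering*. Wiley, 2003.

[19] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 2009.

[20] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1973.

# Appendices

## A Preliminaries

When discussing one update, we drop $t$ and mark updated quantities by $+$. Put $v=\hat h/\|\hat h\|$ and $\mu=\alpha\|\hat h\|\|g\|$. When $k=1$ we use the signed version $\mu=-\alpha\|\hat h\|g$. Holding $\phi=\phi^+$ fixed in (1) shows that $(Z^+,b^+)$ minimizes
$$2\alpha L(B'f(W'\hat h)+b',y)+\|Z'-Z\|^2+\|b'-b\|^2. \tag{3}$$

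In probabilistic statements, $\theta_0$ is fixed and $\mathbb E_t$ denotes expectation given the examples before $(x_t,y_t)$. We use the conditional Borel–Cantelli lemma [20]: if $X_t$ is nonnegative, uniformly bounded and determined by the examples up to step $t$, then almost surely $\sum X_t$ and $\sum\mathbb E_tX_t$ converge or diverge together.

**Lemma A.1.** *An update increases $\|Z\|^2+2\|b\|^2$ by at most $4\alpha L(0,y)$. Hence $\|Z_T\|^2\le N_T$.*

*Proof.* The weights $(\tau Z^+,\tau^2b^+)$ have output $\tau^2\hat y$. Differentiating (3) at $\tau=1$ gives
$$\langle Z^+-Z,Z^+\rangle+2\langle b^+-b,b^+\rangle=-2\alpha g^T\hat y.$$
The increase is at most twice the left side. By convexity, $-g^T\hat y\le L(0,y)-L(\hat y,y)\le L(0,y)$. ∎

## B The Ratchet Never Decreases

### B.1 Linear Layers

**Lemma B.1.** *In setting (I), suppose $R>0$. Put $D=aa^T-WW^T$ and $S=W(I-vv^T)W^T\succeq0$. Then $|\mu|<1$ and*
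$$a=a^+-\mu W^+v,\qquad W=W^+-\mu a^+v^T, \tag{4}$$
$$(1-\mu^2)D^+=D+\mu^2S. \tag{5}$$
*In particular, $R^+\ge R/(1-\mu^2)$.*

*Proof.* Equations (4) are the stationarity conditions for (3). They show that $S=W^+(I-vv^T)W^{+T}$ and, with $u=Wv$, that
$$a\pm u=(1\mp\mu)(a^+\pm u^+).$$
Neither left side is zero, since otherwise $D=-S$ would have no positive eigenvalue.

The output depends on $a^+$ and $u^+$ only through $4a^{+T}u^+=\|a^++u^+\|^2-\|a^+-u^+\|^2$. Negating one of the vectors $a^+\pm u^+$ therefore preserves the loss, and so cannot reduce the distance in (3). This gives $\langle a\pm u,a^+\pm u^+\rangle\ge0$, and hence $1\mp\mu>0$.

Finally, $D+S=aa^T-uu^T$ is the symmetric part of $(a+u)(a-u)^T$. Thus $D+S=(1-\mu^2)(D^++S)$, which is (5). ∎

**Lemma B.2.** *In setting (II), if $R>0$ then $|\mu|<1$ and $R^+=R(1-\mu^2)^{-2/(n+k)}$.*

*Proof.* Stationarity gives $Z=Z^+(I-M)$, where
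$$M=-\alpha\begin{pmatrix}0&\hat hg^T\\ g\hat h^T&0\end{pmatrix}.$$
This symmetric matrix has eigenvalues $\pm\mu$, and all its other eigenvalues are zero. Since $Z$ has full column rank, so does $Z^+$, and $I-M$ is invertible.

For a unit vector $z$, replacing $Z^+$ by $(I-2zz^T)Z^+$ preserves the output and changes (3) by $4z^TZ^+Z^Tz$. Thus $Z^+(I-M)Z^{+T}\succeq0$. It follows that $I-M\succ0$, so $|\mu|<1$. Taking determinants gives $\det(Z^TZ)=(1-\mu^2)^2\det(Z^{+T}Z^+)$. ∎

### B.2 Rectifier Layers

For $k=1$, write $w_j=u_jv+w_j^\perp$ with $w_j^\perp\perp v$.

**Lemma B.3.** *The update leaves $w_j^\perp$ unchanged. There is $s_j\in[\kappa,1]$, equal to $f'(u_j^+)$ when $u_j^+\ne0$, such that*
$$a_j=a_j^+-\mu s_ju_j^+,\qquad u_j=u_j^+-\mu s_ja_j^+. \tag{6}$$
*Consequently,*
$$a_j\pm u_j=(1\mp\mu s_j)(a_j^+\pm u_j^+),\qquad (1-\mu^2s_j^2)D_j^+=D_j+\mu^2s_j^2\|w_j^\perp\|^2. \tag{7}$$

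*Proof.* Unit $j$ contributes $\|\hat h\|a_jf(u_j)$ to the output, which does not involve $w_j^\perp$. If $u_j^+\ne0$, then (6) is stationarity. If $u_j^+=0$, then $a_j^+=a_j$, and the one-sided derivatives of (3) give $\mu a_j^+\le u_j^+-u_j\le\kappa\mu a_j^+$. This provides $s_j$. Adding and subtracting the equations (6) gives the first pair of identities in (7), and multiplying that pair gives the last. ∎

### B.3 Proofs of Theorem 4.1 and Proposition 4.1

*Proof of Theorem 4.1.* We use $(1-z)^{-1}\ge e^z$ for $0\le z<1$. In settings (I) and (II), Lemmas B.1 and B.2 give $R^+\ge Re^{\gamma\mu^2}$. In (III), the same bound follows from (7) for a unit attaining the maximum, since $|\mu|<1$ and $s_j\ge\kappa$. Positivity of $R$ is preserved, so the bound holds at every step. In all three settings $R\le\|Z\|^2$. Lemma A.1 therefore gives $R_0\exp(\gamma\sum_{t<T}\mu_t^2)\le N_T$. ∎

*Proof of Proposition 4.1.* If $m>n$, there is almost surely a vector $z$ with $W^Tz=0$ and $a^Tz\ne0$, so $z^TDz>0$. If $m\ge n+k$, then $Z$ almost surely has full column rank.

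In the square case, $D$ is congruent to $(W^{-1}a)(W^{-1}a)^T-I$, so $R>0$ exactly when $\|W^{-1}a\|>1$. The vector $(W^{-1}a,-1)$ spans the kernel of the Gaussian matrix $[W,a]$, which is a uniformly random line. Hence $\|W^{-1}a\|^2$ is distributed as a ratio $\chi_m^2/\chi_1^2$ of independent variables. The Gaussian tail bound gives $\mathbb P(\chi_1^2\ge\chi_m^2)\le\mathbb Ee^{-\chi_m^2/2}=2^{-m/2}$. ∎

## C Divergence and Excess Risk

*Proof of Theorem 4.2.* (a) Suppose $\|\theta\|\le K$ and let $\Delta=\theta^+-\theta$. A nonnegative function with a 1-Lipschitz gradient satisfies $\|\nabla L\|^2\le2L$. The loss and its gradient are therefore uniformly bounded on bounded sets of weights. Comparing $\theta^+$ with $\theta$ in (1) gives $\|\Delta\|^2\le2\alpha L(F(\theta,x),y)$. So $\theta$ and $\theta^+$ lie in a fixed ball, on which $F(\cdot,x)$ has some Lipschitz constant $\Lambda$.

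Comparing $\theta^+$ with $\theta^+-\tau\Delta$ and letting $\tau\downarrow0$ gives $\|\Delta\|\le\alpha\Lambda\|g\|$. The residual before the update, $\tilde g=\nabla L(F(\theta,x),y)$, thus satisfies
$$\|\tilde g\|\le\|g\|+\Lambda\|\Delta\|\le(1+\alpha\Lambda^2)\|g\|.$$

Consider the visits to $\{\|\theta\|\le K\}$ before any fixed time. At the last of them, $R\le K^2$. By Theorem 4.1, the earlier visits contribute at most $\gamma^{-1}\log(K^2/R_0)$ to $\sum\alpha_t^2\|g_t\|^2$. The last visit has bounded $\alpha_t\|\tilde g_t\|$. Hence
$$\sum_t\alpha_t^2\|\tilde g_t\|^2\,\mathbf 1\{\|\theta_t\|\le K\}$$
is bounded by a deterministic constant. The function $\theta\mapsto\mathbb E\|\nabla L(F(\theta,x),y)\|^2$ is continuous and positive, so it has a positive minimum on the ball. Taking expectations proves the claim.

(b) Theorem 4.1 gives $\frac1T\sum_{t<T}\|g_t\|^2=O(\log T/(T\alpha_T^2))\to0$. With $\xi_t=y_t-\mathbb E[y|x_t]$, keeping only the input $x_t$ in the risk gives
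$$\mathcal E(\theta_{t+1})\ge\pi(x_t)\|\xi_t+g_t\|^2.$$
Average over $t$. The terms containing $g_t$ vanish by Cauchy–Schwarz, and the strong law of large numbers applies to the rest. ∎

## D ReLU Layers

Throughout this appendix, $\kappa=0$, $k=1$ and there is no output bias.

### D.1 Large Steps

**Lemma D.1.**

*(a) If $|\mu|>1$, then $\mu a_i^+f(u_i^+)\ge0$ for every unit $i$.*

*(b) If $a_j^2-u_j^2>2\alpha L(0,y)$, then $|\mu s_j|<1$.*

*(c) If $\mu>0$, and $a_j,u_j\ge0$ are not both zero, then $u_j^+>0$, $a_j^+\ge a_j$ and $\mu<1$.*

*Proof.* In (a) and (b) we may take $\mu\ge0$, after negating $a$ and the argument of the loss.

(a) Suppose $u_i^+>0>a_i^+$. Move $(a_i^+,u_i^+)$ by $(\delta_1,\delta_2)$ to another point on the same branch of the hyperbola on which their product is constant. The output is unchanged, and $u_i^+\delta_1+a_i^+\delta_2=-\delta_1\delta_2$. By (6), the objective (3) changes by
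$$\delta_1^2+\delta_2^2-2\mu\delta_1\delta_2.$$
If $a_i^++u_i^+\ne0$, take $\delta_1=\delta_2=-(a_i^++u_i^+)$. Otherwise take a small displacement, for which $\delta_1/\delta_2$ is close to 1. In either case the change is negative because $\mu>1$, contradicting minimality.

(b) By (7), $0<a_j^2-u_j^2=(1-\mu^2s_j^2)\big((a_j^+)^2-(u_j^+)^2\big)$, so $\mu s_j\ne1$. Suppose $\mu s_j>1$. Then $|u_j^+|>|a_j^+|$ and $s_j\ne0$, which force $u_j^+>0$ and $s_j=1$. By (6) and (a), $a_j<0\le a_j^+$, so this unit contributes at least $a_j^2$ to the squared distance in (3).

Replace its new weights by $(a_j,\min(u_j,0))$, which contribute at most $u_j^2$. By (a), the resulting output lies in $[0,\hat y]$. Since $g<0$, convexity shows that its loss is at most $L(0,y)$. Minimality now gives $a_j^2\le u_j^2+2\alpha L(0,y)$, a contradiction.

(c) If $u_j^+\le0$, then (6) forces $a_j^+=a_j$ and $u_j=u_j^+=0$, so $a_j>0$. The right derivative of (3) in this pre-activation is then $-2\mu a_j<0$, which is impossible. Thus $u_j^+>0$ and $s_j=1$. Now (6) gives $a_j^+\ge a_j$, and (7) gives $\mu<1$. ∎

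*Proof of Theorem 4.3.* While $D_j>2\alpha L_0$, Lemma D.1(b) applies, since $a_j^2-u_j^2\ge D_j$. Then (7) gives $D_j^+\ge D_j\exp(\mu^2s_j^2)$, so the condition persists. We have $s_j=1$ whenever the unit fires after the update, and $D_{j,T}\le N_T$ by Lemma A.1. ∎

### D.2 Divergence from Every Nonzero Initialization

*Proof of Theorem 4.4.* Here $v=x$ and $\mu=\alpha y/(1+e^{y\hat y})$, which has the sign of $y$. By Lemma A.1, $\|\theta\|^2$ grows by at most $4\alpha\log2$ per step. Hence $|\mu|$ is bounded away from zero when $\theta$ ranges over a bounded set. By (6), $\theta_t\ne0$ for all $t$. By condition 1 and compactness, there is $\beta\in(0,1]$ with $\max_{x\in\mathcal X}w^Tx\ge\beta\|w\|$ for all $w$. Implied constants below depend only on $m$, $\mathcal X$ and $\alpha$.

*Step 1: repeating one example aligns the units.* Let $0<\varrho=\|\theta\|\le K$ and fix $M\ge2$. Choose a unit $j$ with $a_j^2+\|w_j\|^2\ge\varrho^2/m$, and an input $x$ with $w_j^Tx\ge\beta\|w_j\|$. By the symmetry $(a,y)\mapsto(-a,-y)$, assume $a_j\ge0$. Then $a_j+u_j\ge\beta\varrho/\sqrt m$.

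Present $(x,+1)$ repeatedly until $a_*=\max_ia_i\ge M\varrho$, and call this sequence a *run*. By (6) and (7), every $a_i$ is nondecreasing during the run, every $|a_i-u_i|$ is nonincreasing, and every $w_i^\perp$ is constant. Therefore
$$a_i\ge-\varrho,\qquad \|w_i-a_ix\|\le2\varrho\qquad\text{for all }i. \tag{8}$$
Before the run ends, the weight norm is $O(M\varrho)$, so $\mu$ has a positive lower bound depending on $K$ and $M$. By Lemma D.1(c), each step multiplies $a_j+u_j$ by $1/(1-\mu)$. The run thus ends within some $J=J(K,M)$ steps.

Now choose $x'$ with $q=x^Tx'\in(0,1)$. Consider a unit attaining $a_*$, and decompose its weights relative to $x'$. By (8),
$$u_*=a_*(q+O(1/M)),\qquad \|w_*^\perp\|^2=a_*^2(1-q^2+O(1/M)),\qquad D_*=O(a_*^2/M).$$
Fix $\nu>0$. If $M$ is large enough in terms of $\nu$, then (7) shows that a step on input $x'$ satisfies
$$\nu\le|\mu s_*|<1\quad\Longrightarrow\quad D_*^+\ge\tfrac12\nu^2(1-q^2)a_*^2. \tag{9}$$

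*Step 2: each annulus is visited finitely often.* Suppose $1/K\le\varrho\le K$, and follow the run by $(x',-1)$. Just before this step, (8) gives $\|\theta\|^2=O(a_*^2)$ and, for large $M$, $F(\theta,x')\ge qa_*^2/2$.

We first bound $|\mu|$ from below. If $\hat y\ge0$, then $|\mu|\ge\alpha/2$. If $\hat y<0$ and $|\mu|\le1/2$, then (6) gives $\|\theta^+-\theta\|\le2|\mu|\|\theta\|$, so
$$qa_*^2/2\le|\hat y-F(\theta,x')|=O(|\mu|a_*^2).$$
In all cases $|\mu|$ exceeds a positive constant independent of $M$. If $u_*^+>0$, then $s_*=1$. Otherwise (6) gives $|\mu s_*|\ge u_*/a_*\ge q/2$. So $|\mu s_*|\ge\nu$ for some $\nu>0$ independent of $M$.

Since $a_*\ge M/K$, a large $M$ ensures $a_*^2-u_*^2>2\alpha\log2$. Lemma D.1(b) then gives $|\mu s_*|<1$. By (9), a sufficiently large $M$ yields $D_*^+>\max(K^2,2\alpha\log2)$. By Theorem 4.3, $\|\theta_t\|>K$ from then on.

Every example has probability at least some $\pi_0>0$. Each visit to the annulus is therefore followed, with conditional probability at least $\pi_0^{J+1}$, by a permanent exit within $J+1$ steps. Almost surely there are only finitely many visits, for every integer $K$. Because the upward increments of $\|\theta_t\|^2$ are bounded, either $\|\theta_t\|\to\infty$ or $\theta_t\to0$.

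*Step 3: the weights do not tend to zero.* Let $\nu>0$ be a lower bound for $|\mu|$ on $\{\|\theta\|\le1\}$. Take $K=1$ and choose $M$ for (9). Consider a run followed by $(x',+1)$. This sequence has bounded length. On the event $\theta_t\to0$, conditional Borel–Cantelli shows that such sequences almost surely occur infinitely often inside the unit ball. In the last step of each, Lemma D.1(c) gives $s_*=1$ and $\nu\le\mu<1$, so $D_*^+>0$ by (9).

If $\alpha>2$, this is already a contradiction, because $\theta_t\to0$ implies $|\mu_t|\to\alpha/2>1$. If $\alpha\le2$, then $|\mu|\le1$ at every step. Indeed, $|\mu|>1$ would imply $y\hat y\ge0$ by Lemma D.1(a), and hence $|\mu|\le\alpha/2\le1$. By (7), a positive imbalance then never decreases, which again contradicts $\theta_t\to0$. ∎

## E The Kaczmarz Limit

We prove Theorem 4.5. Here $v=x$ and $\mu=\alpha(y-\hat y)$. Let $|y|\le Y$ and $\Sigma=\mathbb E[xx^T]$, and let $p_*$ be the least squares solution. Positive constants $c,C$ may depend on $\alpha$, $\theta_0$ and the data distribution. With $D$ and $S$ as in Lemma B.1, put
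$$A=\|a\|^2,\quad Q=W^TW,\quad r=y-p^Tx,\quad \zeta=\frac AR-1,\quad \eta=1-\frac{\operatorname{tr}D}R.$$
We have $\zeta\ge0$ because $R\le A$, and $\eta\ge0$ because $D$ has only one positive eigenvalue. Moreover $\operatorname{tr}Q=R(\zeta+\eta)$. We will show that $\zeta$ and $\eta$ tend to zero, so that the output weights dominate.

### E.1 One-Step Estimates

**Lemma E.1.** *At every step, with $[z]_+=\max(z,0)$,*
$$\mu^2R^+\le R^+-R\le\mu^2A^+, \tag{10}$$
$$\zeta^++\tfrac12\mu^2\le\zeta+2Y^2/R^2, \tag{11}$$
$$\eta^+\le\eta-\frac{\mu^2}R\big[\operatorname{tr}S-(A^+-R^+)\big]_+. \tag{12}$$

*Proof.* The first inequality in (10) is Lemma B.1. The second follows from $D^+-D=\mu^2(a^+a^{+T}-u^+u^{+T})$.

By (4), $A^+-A\le2\mu\hat y\le2\mu y$. With (10), this gives $A^+-R^+\le A-R+2\mu y-\mu^2R^+$. Divide by $R^+\ge R$ and use $2|\mu|Y/R\le\mu^2/2+2Y^2/R^2$ to obtain (11).

For (12), let $z$ be a top unit eigenvector of $D^+$ and put $P=I-zz^T$. Then $-\operatorname{tr}PD^+=R^+\eta^+$ and $-\operatorname{tr}PD\le R\eta$. By (5),
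$$R\eta^+\le(1-\mu^2)R^+\eta^+\le R\eta-\mu^2\operatorname{tr}PS.$$
Finally, $\operatorname{tr}PS=\operatorname{tr}S-z^TSz$ is nonnegative, and $z^TSz\le\|W^{+T}z\|^2=(z^Ta^+)^2-R^+\le A^+-R^+$. ∎

**Lemma E.2.** *At every step,*
$$p^+-p=\mu\big((A^+-\mu\hat y)x+Q^+x\big),\qquad r=\mu\big(\alpha^{-1}+A^++x^TQ^+x-\mu\hat y\big), \tag{13}$$
$$\mu^2\ge c\,\frac{r^2}{A^2},\qquad \mathbb E_t\mu^2\ge c\Big(\frac1{A^2}+\frac\zeta{1+\zeta}\Big). \tag{14}$$

*Proof.* Expanding $p=W^Ta$ by (4) gives the first identity. The second follows from $r=\mu/\alpha+(p^+-p)^Tx$.

By (12), $\eta\le\eta_0$, so $\operatorname{tr}Q\le(1+\eta_0)A$. Since $A\ge R_0$, it follows that $|r|\le Y+\sqrt{A\operatorname{tr}Q}\le CA$. This proves the first bound in (14) when $|\mu|>1/2$. When $|\mu|\le1/2$, equation (4) gives $A^++x^TQ^+x\le4(A+x^TQx)\le CA$. Also $2|\hat y|\le A^++x^TQ^+x$. Thus (13) gives $|r|\le C|\mu|A$.

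For the second bound, $\mathbb E_tr^2=\sigma^2+(p-p_*)^T\Sigma(p-p_*)\ge c(1+\|p\|^2)$. From $A^2-\|p\|^2=a^TDa\le RA$ we get $\|p\|^2/A^2\ge\zeta/(1+\zeta)$. ∎

### E.2 The Output Weights Dominate

**Lemma E.3.** *Almost surely, $R_t\to\infty$ and $\zeta_t,\mu_t,\eta_t\to0$.*

*Proof.* If $R_t$ is bounded, then (14) and $A=R(1+\zeta)$ bound $\mathbb E_t\mu_t^2$ away from zero. Conditional Borel–Cantelli gives $\sum\mu_t^2=\infty$, which contradicts the boundedness of $R_t$ by Theorem 4.1. So $R_t\to\infty$.

Next, (10) gives $\mu_t^2R_t^{-2}\le R_t^{-2}-R_{t+1}^{-2}$. Summing, taking expectations and using (14), we find for every $\epsilon>0$ that
$$\sum_tR_t^{-2}\,\mathbf 1\{\zeta_t\ge\epsilon\}<\infty\quad\text{almost surely.} \tag{15}$$
Once $2Y^2R_t^{-2}\le\epsilon$, inequality (11) implies
$$[\zeta_{t+1}-2\epsilon]_+\le[\zeta_t-2\epsilon]_++2Y^2R_t^{-2}\,\mathbf 1\{\zeta_t\ge\epsilon\}.$$
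So $[\zeta_t-2\epsilon]_+$ converges. Suppose its limit is positive. Then (15) gives $\sum R_t^{-2}<\infty$, and (11) gives $\sum\mu_t^2<\infty$. But (14) bounds $\mathbb E_t\mu_t^2$ away from zero, so this event has probability zero. Hence $\zeta_t\to0$.

Now (11) gives $\mu_t\to0$, and (10) gives
$$\log(R_{t+1}/R_t)=(1+o(1))\mu_t^2. \tag{16}$$
Since $R_t\to\infty$, we have $\sum\mu_t^2=\infty$. By (11), $\sum R_t^{-2}=\infty$, and so $\sum A_t^{-2}=\infty$.

It remains to treat the nonincreasing sequence $\eta_t$. Let $\chi_t=\operatorname{tr}S_t/\operatorname{tr}Q_t=1-x_t^TQ_tx_t/\operatorname{tr}Q_t$, with $\chi_t=1$ if $Q_t=0$. Put $\chi=(1-\lambda_{\max}(\Sigma))/2$, which is positive because $n\ge2$, $\Sigma\succ0$ and $\operatorname{tr}\Sigma=1$. Since $\chi_t\in[0,1]$ and $\mathbb E_t\chi_t\ge2\chi$, the event $\{\chi_t\ge\chi\}$ has conditional probability at least $\chi$. This event does not involve $y_t$. The bounded variables $X_t=r_t^2A_t^{-2}\mathbf 1\{\chi_t\ge\chi\}$ therefore satisfy $\mathbb E_tX_t\ge\sigma_0^2\chi A_t^{-2}$, so $\sum X_t=\infty$ almost surely.

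Suppose $\eta_t\downarrow\eta_\infty>0$. We have $\operatorname{tr}S_t/R_t\ge\chi_t\eta_\infty$ and $(A_{t+1}-R_{t+1})/R_t\to0$. By (12) and (14), $\eta_t-\eta_{t+1}\ge c\chi\eta_\infty X_t/2$ for all large $t$. These decrements have an infinite sum, contradicting $\eta_t\ge0$. ∎

### E.3 Proof of Theorem 4.5

By Lemma E.3, almost surely $\operatorname{tr}Q_t=o(A_t)$ and $\|\theta_t\|^2\sim A_t\sim R_t$. Also $|\hat y_t|\le\sqrt{A_{t+1}\operatorname{tr}Q_{t+1}}=o(A_{t+1})$. Thus (13) gives
$$r_t=(1+o(1))\mu_tA_{t+1},\qquad p_{t+1}=p_t+r_t(x_t+\omega_t),$$
where $\omega_t$ is determined by the examples up to step $t$ and $\omega_t\to0$ almost surely. By (10), $R_{t+1}^2-R_t^2=(2+o(1))r_t^2$. Summing this and (16), we obtain almost surely
$$\|\theta_T\|^4\sim R_T^2\sim2\sum_{t<T}r_t^2,\qquad \alpha^2\sum_{t<T}g_t^2\sim\log R_T. \tag{17}$$

We next apply the standard energy identity [18] to the Kaczmarz iterates. Put $e_t=\bar p_t-p_*$, $\xi_t=y_t-p_*^Tx_t$ and $\bar r_t=\xi_t-e_t^Tx_t$. Then
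$$\|e_{t+1}\|^2=\|e_t\|^2-(e_t^Tx_t)^2+\xi_t^2.$$
With $\lambda=\lambda_{\min}(\Sigma)$, this gives $\mathbb E\|e_{t+1}\|^2\le(1-\lambda)\mathbb E\|e_t\|^2+\sigma^2$, so $e_t$ and $\bar r_t$ are bounded in $L^2$. Summing the identity gives
$$\sum_{t<T}\bar r_t^2=2\sum_{t<T}\xi_t^2-2\sum_{t<T}\xi_te_t^Tx_t+\|e_0\|^2-\|e_T\|^2.$$
Because $\mathbb E[\xi x]=0$, the second sum on the right is a martingale with increments bounded in $L^2$. Hence $\frac1T\sum_{t<T}\bar r_t^2\to2\sigma^2$ in probability.

Finally, the difference $d_t=p_t-\bar p_t$ satisfies
$$d_{t+1}=(I-x_tx_t^T)d_t+r_t\omega_t,\qquad |r_t-\bar r_t|\le\|d_t\|.$$
Fix a small $\epsilon>0$ and a time $T_0$. Let $I_t$ be the indicator that $\|\omega_s\|\le\epsilon$ for all $T_0\le s<t$, and put $z_t=(\mathbb E\|d_t\|^2I_t)^{1/2}$. Lemma A.1 shows that $z_{T_0}$ is finite. Minkowski's inequality gives
$$z_{t+1}\le(\sqrt{1-\lambda}+\epsilon)z_t+C\epsilon,$$
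so $\limsup_tz_t\le C\epsilon$, with $C$ independent of $T_0$ and $\epsilon$. The probability that $I_t=1$ for all $t$ tends to one as $T_0\to\infty$. Therefore $d_T\to0$ and $\frac1T\sum_{t<T}\|d_t\|^2\to0$ in probability.

It follows that $\frac1T\sum_{t<T}r_t^2\to2\sigma^2$ in probability. Substituting this in (17) gives the remaining two limits. ∎
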